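\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[lem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\TV}[1]{\left\|#1\right\|_{\mathrm{TV}}}

\title{Sparsity Determines the Cost of Noise in\\ Mixtures of Many Linear Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a mixture of sparse linear regressions, each query is answered by its noisy inner product with one of $L$ unknown $k$-sparse vectors, chosen uniformly at random. When the entries are multiples of $\epsilon$, the noise is Gaussian with variance $\sigma^2$ and $L$ is constant, Krishnamurthy, Mazumdar, McGregor and Pal (NeurIPS 2019) recover the vectors while paying a factor $\exp(O((\sigma/\epsilon)^{2/3}))$ for the noise. Their denoising step is polynomial in $L$, but the magnitude of their queries grows with $L$. We determine the best possible noise factor when the queries stay bounded and their number is polynomial in $L$. It is
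\[
\exp\big(\Theta\big((\sigma/\epsilon)^{2k/(k+2)}\big)\big),
\]
with constants independent of $k$. Thus the exponent $2/3$ is attainable only for $k=1$, and the true exponent tends to $2$. The lower bound holds for adaptive queries, and random non-adaptive queries match it. For Gaussian queries and fixed $k$, the tight exponent is $k/(k+1)$. The main tool is a sharp multivariate form of the Borwein--Erd\'elyi inequality that depends neither on the degree nor on the total number of variables.
\end{abstract}

\section{Introduction}

A mixture of linear regressions describes data in which every response comes from one of several linear functions, and the identity of that function is hidden. The model goes back at least to De Veaux~\cite{DV}. Yin et al.~\cite{Yin} studied the version in which the functions are sparse and the learner designs the queries, so that a single function corresponds to compressed sensing. Krishnamurthy, Mazumdar, McGregor and Pal~\cite{KMMP} gave an algorithm for noisy responses and any constant number of functions. This paper asks how much of their guarantee can survive when the number of functions is large.

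\paragraph{Formal Problem Statement.}
Let $n\ge k\ge1$ and $0<\epsilon\le1$. An \emph{instance} is a set $\B$ of $L$ distinct vectors in $\epsilon\Z^n$, each with at most $k$ non-zero entries and Euclidean norm at most $1$. On a query $x\in\R^n$, the oracle returns
\[
y=\ip{x}{\beta}+\eta,
\]
where $\beta$ is uniform in $\B$ and $\eta\sim\mathcal N(0,\sigma^2)$, both drawn afresh. The learner knows $n,k,L,\sigma,\epsilon$ and must output $\B$ with probability at least $2/3$. For $k$-sparse vectors, this is exactly what the $\ell_1/\ell_1$ guarantee of~\cite{KMMP} demands. We write
\[
\rho=\sigma/\epsilon .
\]

Large queries make the noise irrelevant, so their size must be limited. Queries are \emph{bounded} if they lie in $[-1,1]^n$. They are \emph{sub-Gaussian} if, given all earlier queries and responses, every entry of the next query satisfies $\Pr(|x_j|>h)\le2e^{-h^2/2}$ for all $h>0$. For random sign queries and vectors of norm $\Theta(1)$, the signal-to-noise ratio of~\cite{KMMP} is $\mathsf{SNR}=\Theta(1/\sigma^2)$, and so $\rho=\Theta(1/(\epsilon\sqrt{\mathsf{SNR}}))$. That ratio is defined through second moments only. Remark~\ref{rmk:power} shows that some restriction on the tails is necessary for our lower bounds.

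\paragraph{Related Work.}
The closest work is~\cite{KMMP}, which uses $k\log^3n\cdot\exp(O(\rho^{2/3}))$ queries for constant $L$. It repeats integer queries, learns a univariate Gaussian mixture with means on a grid from each, and then aligns the results. For distinct means, the univariate step needs only $L^3\exp(O(\rho^{2/3}))$ samples~\cite{KMMPalt}. This suggests that the whole problem might be solvable with $\mathrm{poly}(k,L,\log n)\exp(O(\rho^{2/3}))$ bounded queries. However, the alignment step uses queries whose entries grow polynomially with $L$, and~\cite{KMMP} leaves the dependence on $L$ implicit in the SNR. Later, Mazumdar and Pal~\cite{MP} obtained a polynomial dependence on the noise for $L=2$ with Gaussian queries, and Gandikota, Mazumdar and Pal~\cite{GMP} recovered the supports for general $L$. Algorithms for many components with Gaussian covariates appear in~\cite{CLS,DK,Poly}.

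Lower bounds for mixtures usually exhibit two mixtures that are close in total variation~\cite{MV,RV}. For regressions, Diakonikolas and Kane~\cite[Section~8.11]{DK} give a one-dimensional example with Gaussian covariates that needs $\exp(\Omega(\rho))$ samples. Its mixing weights are unequal. Equal weights on a grid are a real constraint: by our upper bounds, no such example exists in the present model for any fixed $k$.

The exponent $2/3$ comes from a theorem of Borwein and Erd\'elyi~\cite{BE}. A non-zero polynomial with coefficients in $\{-1,0,1\}$ has modulus at least $\exp(-O(S))$ somewhere on each arc of length $1/S$ of the unit circle, and this is sharp. For $d$ variables and degree $N$, the lower bounds we know of on a product of arcs are $\exp(-O(S^d\log N))$~\cite{KMMPtrace} and $\exp(-O(SN\log N))$~\cite{ZZ}, both for fixed $d$. The first gives the exponent $d/(d+2)$ for trace reconstruction of tensors, by the same balancing that we use. For that problem, Zhong and Zhang~\cite{ZZ} showed that the resulting exponent is not optimal.

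\paragraph{Our Results and Techniques.}
We prove a lower bound and then show that it is tight.

\emph{Lower Bound:} Every algorithm with bounded queries needs $\exp(\Omega(\rho^{2k/(k+2)}))$ of them on instances with $L\le\rho^{\min\{2k,\log_2\rho\}}$, even if $n=k$ and $\epsilon=\rho^{-3}$ (Theorem~\ref{thm:lower}). This rules out a bound of the form $\mathrm{poly}(n,L,1/\epsilon)\exp(O(\rho^{2/3}))$ already for $k=2$. If the noise factor is to be independent of $k$, as it is in~\cite{KMMP}, then it must be $\exp(\Omega(\rho^2))$. The proof finds two sets of grid points whose Fourier transforms nearly agree on a whole cube of frequencies, so that no choice of query helps. It uses the pigeonhole principle, as do the constructions in~\cite{BEK,RV}. For $k=1$, suitable polynomials are already in~\cite{BE}.

\emph{Upper Bound:} For all values of the parameters,
\[
O\big(kL^3\log(3n/\epsilon)\big)\cdot\exp\big(O(\rho^{2k/(k+2)})\big)
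\]
queries drawn uniformly from $[-1,1]^n$ suffice (Theorem~\ref{thm:upper}). This follows from a new inequality (Theorem~\ref{thm:BE}). If a non-zero polynomial has coefficients in $\{-1,0,1\}$ and every monomial involves at most $k$ variables, then its \emph{average} modulus on a product of arcs of length $2/S$ is at least $\exp(-(CS)^k)$. This is sharp up to the absolute constant $C$. As in~\cite{ZZ}, we substitute powers of one variable for all the variables. The new step is to weight the coefficients first by a Jackson-type window, whose zeros stop the lowest term from cancelling and whose decay keeps the other coefficients small.

\emph{Other Regimes:} For fixed $k$ and every $\epsilon\le\sigma\le1$, we find the logarithm of the optimal noise factor. For bounded queries it is $\min\{\rho^{2k/(k+2)},\epsilon^{-k/(k+1)}\}$, up to a logarithmic factor in the second term (Theorem~\ref{thm:large}). For sub-Gaussian queries it is $\Theta(\rho^{k/(k+1)})$, attained by standard Gaussian covariates (Theorem~\ref{thm:gauss}).

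These results concern sample complexity. Our decoder is an exhaustive search, and we do not determine the best polynomial in $L$.

\paragraph{Organization and Notation.}
Section~\ref{sec:lower} proves the lower bound, Section~\ref{sec:upper} proves the upper bound, and Section~\ref{sec:other} treats the other regimes. The remaining proofs are in the appendix. Logarithms are natural unless a base is shown, $[N]=\{1,\dots,N\}$ and $I_S=[-1/S,1/S]$. We write $\E_{I_S^d}$ for the average over the cube $I_S^d$. Constants are absolute unless they carry a subscript $k$. For finite sets $A,A'\subset\Z^d$, let
\[
P_{A,A'}(\theta)=\sum_{m\in A}e^{i\ip m\theta}-\sum_{m\in A'}e^{i\ip m\theta}.
\]

\section{Bounded queries and the lower bound}\label{sec:lower}

This section proves the following theorem.

\begin{thm}\label{thm:lower}
There are constants $c,\rho_0>0$ such that the following holds whenever $n\ge k\ge1$, $\rho\ge\rho_0$ and $\epsilon\le\rho^{-3}$. For some $L\le\rho^{\min\{2k,\log_2\rho\}}$, every algorithm with bounded queries, adaptive or not, needs at least $\exp(c\rho^{2k/(k+2)})$ queries.
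\end{thm}

We first construct two sets with nearly the same Fourier transform near the origin.

\begin{lem}\label{lem:pigeon}
Let $d,D,q$ be positive integers and $N=qD$, and suppose $d\log(2N)\le D/2$. Every $X\subseteq[N]^d$ with $|X|\ge4^dD^{d+1}$ contains disjoint non-empty sets $A,A'$ of equal size such that
\[
|P_{A,A'}(\theta)|\le e^{-D/2}\qquad\text{whenever }\|\theta\|_\infty\le1/(8q).
\]
\end{lem}

\begin{proof}
For $U\subseteq X$ and $\nu\in\{0,\dots,D-1\}^d$, define
\[
\mu_\nu(U)=\sum_{m\in U}\prod_{j=1}^d\frac{1}{\nu_j!}\Big(\frac{m_j}{8q}\Big)^{\nu_j}.
\]
Since $m_j/(8q)\le D/8$, we have $0\le\mu_\nu(U)\le N^de^{dD/8}\le\frac12e^{D/2+dD/8}$. Hence $\lfloor e^D\mu_\nu(U)\rfloor$ takes at most $e^{2dD}$ values, and the list of these $D^d$ integers takes at most $\exp(2dD^{d+1})$ values. This is less than $2^{|X|}$, because $4^d\log2>2d$. So there are $U\ne U'$ with $|\mu_\nu(U)-\mu_\nu(U')|<e^{-D}$ for every $\nu$. Taking $\nu=0$ gives $|U|=|U'|$. Set $A=U\setminus U'$ and $A'=U'\setminus U$.

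Let $T(u)=\sum_{r<D}(iu)^r/r!$. For real $|u|\le D/8$,
\[
|e^{iu}-T(u)|\le\frac{(D/8)^D}{D!}\le(e/8)^D\le e^{-D}.
\]
Replacing $e^{i\ip m\theta}$ by $\prod_jT(m_j\theta_j)$ therefore changes each term of $P_{A,A'}(\theta)$ by at most $(1+e^{-D})^d-1\le(2^d-1)e^{-D}$. After these replacements the sum equals
\[
\sum_\nu\big(\mu_\nu(U)-\mu_\nu(U')\big)\prod_j(8iq\theta_j)^{\nu_j},
\]
which has modulus at most $D^de^{-D}\le N^de^{-D}$. In total, $|P_{A,A'}(\theta)|\le(2N)^de^{-D}\le e^{-D/2}$.
\end{proof}

The noise suppresses the frequencies that Lemma~\ref{lem:pigeon} does not control.

\begin{lem}\label{lem:tv}
In Lemma~\ref{lem:pigeon}, suppose also that $D\ge30$. Let $z\in\R^d$ satisfy $\|z\|_\infty\le1/(16q\sqrt D)$. Then the uniform mixtures of $\mathcal N(\ip zm,1)$ over $m\in A$ and over $m\in A'$ are at total variation distance at most $e^{-D/4}$.
\end{lem}

\begin{proof}
Let $\Delta$ be the difference of the two densities. Its Fourier transform is
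\[
\widehat\Delta(t)=|A|^{-1}P_{A,A'}(tz)e^{-t^2/2}.
\]
For $|t|\le2\sqrt D$, Lemma~\ref{lem:pigeon} applies to $tz$. For larger $|t|$, we have $|\widehat\Delta(t)|\le2e^{-t^2/2}\le2e^{-D}e^{-t^2/4}$. In both cases $|\widehat\Delta(t)|\le e^{-D/2}e^{-t^2/4}$, so Fourier inversion gives $\|\Delta\|_\infty\le e^{-D/2}$.

Every mean has absolute value at most $dN/(16q\sqrt D)=d\sqrt D/16\le D^2/2$. Each mixture thus has mass at most $2e^{-D^4/8}$ outside $[-D^2,D^2]$. It follows that
\[
\tfrac12\int|\Delta|\le D^2e^{-D/2}+2e^{-D^4/8}\le e^{-D/4}.\qedhere
\]
\end{proof}

The next lemma turns this into a bound on queries. We will use it again in Section~\ref{sec:other}.

\begin{lem}\label{lem:hard}
There is a constant $D_0$ with the following property. Let $D\ge D_0$ and $1\le d\le\min\{k,\log_2D\}$ be integers with $20\sqrt d\,D^{1+1/d}\le1/\epsilon$. There are two disjoint instances of a common size $L\le5^dD^{d+1}$, with all norms in $[1/2,1]$, such that telling them apart with probability $2/3$ takes
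\begin{enumerate}
\item[(a)] at least $e^{D/5}$ bounded queries if $\rho\ge80D^{1/2+1/d}$;
\item[(b)] at least $e^{D/5}$ sub-Gaussian queries if $\rho\ge80D^{1+1/d}$.
\end{enumerate}
\end{lem}

\begin{proof}
Take $q=\lceil4D^{1/d}\rceil\le5D^{1/d}$, $N=qD$ and $X=[N]^d$. Then $4^dD^{d+1}\le|X|\le5^dD^{d+1}$. Also $d\log(2N)\le\log_2D\cdot\log(10D^2)\le D/2$ when $D_0$ is large. Let $A,A'$ be given by Lemma~\ref{lem:pigeon}, and place them in the first $d$ coordinates of $\Z^n$. With $b=(\lceil1/(2\epsilon)\rceil,0,\dots,0)$, put
\[
\B=\epsilon(A+b),\qquad\B'=\epsilon(A'+b).
\]
These vectors are $d$-sparse. Their first coordinate is at least $1/2$, and their norm is at most $1/2+\epsilon+\epsilon\sqrt dN\le1$.

For a query $x$, the rescaled response $(y-\epsilon\ip xb)/\sigma$ follows one of the mixtures in Lemma~\ref{lem:tv}, with $z=(x_1,\dots,x_d)/\rho$. The two response distributions are therefore within $e^{-D/4}$ whenever
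\begin{equation}\label{eq:small}
\max_{j\le d}|x_j|\le\frac{\rho}{80D^{1/2+1/d}}.
\end{equation}
In case (a), \eqref{eq:small} always holds. In case (b), it fails with conditional probability at most $2de^{-D/2}\le e^{-D/4}$.

Couple the runs of an algorithm on $\B$ and $\B'$ as follows. While the transcripts agree, draw the same next query in both runs and couple the responses maximally. After $Q$ queries, the transcripts differ with probability at most $2Qe^{-D/4}$. Success probability $2/3$ on both instances requires this to be at least $1/3$. Hence $Q\ge e^{D/4}/6\ge e^{D/5}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let
\[
d=\min\{k,\lfloor\tfrac12\log_2\rho\rfloor\},\qquad D=\big\lfloor(\rho/80)^{2d/(d+2)}\big\rfloor.
\]
For large $\rho_0$, we have $D\ge\lfloor(\rho/80)^{2/3}\rfloor\ge\sqrt\rho\ge\max\{D_0,2^d\}$. Since $D^{1+1/d}\le(\rho/80)^2$, we also have
\[
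20\sqrt d\,D^{1+1/d}\le\rho^3\le1/\epsilon\qquad\text{and}\qquad5^dD^{d+1}\le\rho^{2d}.
\]
So Lemma~\ref{lem:hard}(a) applies, with $L$ as claimed, and $D=\Omega(\rho^{2d/(d+2)})$. If $d=k$, we are done. Otherwise $d+2>\frac12\log_2\rho$, and $\rho^{2d/(d+2)}=\rho^2\rho^{-4/(d+2)}\ge2^{-8}\rho^{2k/(k+2)}$.
\end{proof}

Adding the same further vectors to both instances only reduces the distance between the responses. The bound therefore persists for larger $L$, as long as the grid has room for them.

\section{Random Queries and the Matching Upper Bound}\label{sec:upper}

We now show that Theorem~\ref{thm:lower} is tight for every $k$.

\begin{thm}\label{thm:upper}
There is a constant $C$ such that, for all $n,k,L,\sigma,\epsilon$, Algorithm~\ref{alg:main} with queries uniform in $[-1,1]^n$ recovers $\B$ with probability at least $1-1/(3n)$, provided that
\[
Q\ge CkL^3\log(3n/\epsilon)\exp\big(C\rho^{2k/(k+2)}\big).
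\]
\end{thm}

\begin{algorithm}[ht]
\caption{\texttt{Joint Recovery}}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE The parameters $n,k,L,\sigma,\epsilon$, a query distribution, and a number of queries $Q$.
\STATE Draw $Q$ independent queries and record the pairs $(x_i,y_i)$.
\STATE For every two instances, form the set of pairs $(x,y)$ for which the density of $y$ given $x$ is larger under the first instance than under the second.
\STATE Score each instance by the largest absolute difference, over all these sets, between the probability that it predicts and the observed frequency.
\STATE Return an instance of least score.
\end{algorithmic}
\end{algorithm}

This is the minimum distance estimator~\cite{DL}. In~\cite{KMMP} it is applied to the responses to one query at a time. Here it is applied to the joint distribution of query and response, so no alignment is needed. The analysis rests on the following inequality.

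\begin{thm}\label{thm:BE}
Let $P(\theta)=\sum_{m\in\Z^n}a_me^{i\ip m\theta}$ be a non-zero trigonometric polynomial with $a_m\in\{-1,0,1\}$, and suppose that $a_m=0$ unless $m$ is $k$-sparse. With $C_0=1500$, for every $S\ge1$,
\[
\E_{I_S^n}|P|\ge\exp\big(-(C_0S)^k\big).
\]
Conversely, for all $S$ above an absolute constant and all $n\ge k\ge1$, some such $P$ satisfies $\max_{I_S^n}|P|\le\exp(-(S/128)^k)$.
\end{thm}

We start with the univariate estimate that we need, and then reduce the general case to it.

\subsection{Small arcs: One variable}

The following is a version of the inequality of~\cite{BE} that allows the coefficients to grow linearly. Appendix~\ref{app:arc} gives a short proof along the same complex-analytic lines.

\begin{lem}\label{lem:arc}
Let $F(z)=\sum_{h\ge0}c_hz^h$ be a polynomial with $|c_0|=1$, $|c_h|\le M(h+1)$ for all $h$, and $\sum_h|c_h|\le B$. For $0<\alpha\le\pi/2$,
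\[
\max_{|t|\le\alpha}|F(e^{it})|\ge B^{-1}(81M)^{-18\pi/\alpha}.
\]
\end{lem}

\subsection{General value of $k$}

Call $m\in\Z^d$ \emph{full} if none of its coordinates is zero. Call a trigonometric polynomial $p(\theta)=\sum_{m\in\Z^d}b_me^{i\ip m\theta}$ \emph{admissible} if its coefficients at full frequencies lie in $\{-1,0,1\}$ and are not all zero. Its other coefficients may be arbitrary complex numbers.

\paragraph{The Restriction Step.} We first remove the dependence on $n$.

\begin{lem}\label{lem:restrict}
Let $P$ be as in Theorem~\ref{thm:BE} and non-constant. There is a set $J$ of $d$ coordinates, $1\le d\le k$, such that fixing the variables outside $J$ to any real values gives an admissible polynomial.
\end{lem}

\begin{proof}
Let $J$ be a largest support among the frequencies with $a_m\ne0$. Any such frequency that is non-zero throughout $J$ must vanish outside $J$. Each full coefficient of the restriction is therefore a single coefficient of $P$, and at least one is non-zero.
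\end{proof}

\paragraph{The Windowing Step.}
We will restrict to the line spanned by $\omega=(1,q,\dots,q^{d-1})$, for an integer $q\ge2$. Many frequencies coincide on this line, and the next lemma controls their total weight. Let $\psi(u)=|\sin(\pi u)/(\pi u)|$, with $\psi(0)=1$. Then $\psi\le1$, $\psi$ vanishes at the non-zero integers, and we have the classical identity
\begin{equation}\label{eq:unity}
\sum_{j\in\Z}\psi(u+j)^2=1\qquad(u\in\R).
\end{equation}
For $h\in\Z$, define
\[
G_d(h)=\sum_{u\in\Z^d:\ \ip u\omega=h}\ \prod_{j=1}^d(1+|u_j|)\,\psi(u_j/q)^4 .
\]

\begin{lem}\label{lem:window}
The only non-zero term of $G_d(0)$ is the one with $u=0$. Moreover,
\[
G_d(h)\le4^{d-1}(1+|h|)\qquad\text{and}\qquad\sum_hG_d(h)\le q^{2d}.
\]
\end{lem}

\begin{proof}
If $\ip u\omega=0$, then $q$ divides $u_1$, so the term vanishes unless $u_1=0$. Repeating this for $u_2,\dots,u_d$ proves the first claim.

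The bound on $G_d(h)$ is clear for $d=1$. For $d>1$,
\[
G_d(h)=\sum_{u\equiv h\ (\mathrm{mod}\ q)}(1+|u|)\,\psi(u/q)^4\,G_{d-1}\Big(\frac{h-u}q\Big).
\]
For these $u$, we have $|u|\psi(u/q)=\frac q\pi|\sin(\pi h/q)|\le\min\{|h|,q/\pi\}$. Consequently
\[
(1+|u|)\psi(u/q)\le1+\min\{|h|,q\},\qquad
\Big(1+\frac{|h-u|}q\Big)\psi(u/q)\le2+\frac{|h|}q .
\]
The product of the two right sides is at most $2(1+|h|)+(1+q)|h|/q\le4(1+|h|)$. The remaining factors $\psi(u/q)^2$ sum to $1$ by~\eqref{eq:unity}, which completes the induction.

Finally, \eqref{eq:unity} gives $\sum_{u\in\Z}\psi(u/q)^2=q$. Hence $\sum_{u\in\Z}(1+|u|)\psi(u/q)^4\le(1+q/\pi)q\le q^2$, and $\sum_hG_d(h)$ is the $d$th power of this sum.
\end{proof}

Write $\partial=\partial_1\partial_2\cdots\partial_d$ for the mixed derivative.

\begin{lem}\label{lem:main}
If $p$ is admissible in $d$ variables and $S\ge1$, then both $\E_{I_S^d}|p|$ and $\max_{I_S^d}|\partial p|$ are at least $\exp(-(C_0S)^d)$.
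\end{lem}

\begin{proof}
Set $q=\lceil5\pi S\rceil\le17S$. Among the full $m$ with $b_m\ne0$, choose $m^*$ minimizing $\ip m\omega$. Define
\[
w(m)=\prod_{j=1}^d\frac{m_j}{m_j^*}\,\psi\Big(\frac{m_j-m_j^*}q\Big)^4
\]
and
\[
W(\theta)=\sum_mb_mw(m)e^{i\ip m\theta},\qquad
F(z)=\sum_mb_mw(m)z^{\ip{m-m^*}\omega}.
\]
Only full frequencies contribute to these sums, so $F$ is a polynomial. Note that $|m_j/m_j^*|\le1+|m_j-m_j^*|$. By Lemma~\ref{lem:window}, $F(0)=b_{m^*}=\pm1$, and $F$ satisfies the hypotheses of Lemma~\ref{lem:arc} with $M=4^{d-1}$ and $B=q^{2d}$. Apply that lemma with $\alpha=\pi/q^d$. Since $|F(e^{it})|=|W(t\omega)|$, we obtain a point $\theta^*=t\omega$ with
\begin{equation}\label{eq:W}
\|\theta^*\|_\infty\le\pi/q,\qquad
|W(\theta^*)|\ge q^{-2d}(81\cdot4^{d-1})^{-18q^d}\ge q^{-2d}e^{-80dq^d}.
\end{equation}

It remains to show that $W(\theta^*)$ is controlled by the values of $p$ on $I_S^d$. Let $\kappa$ be the density of a sum of four independent variables uniform in $[-\pi/q,\pi/q]$. It is continuously differentiable, is supported in $[-4\pi/q,4\pi/q]$, and satisfies
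\[
\kappa\le\frac q{2\pi},\qquad|\kappa'|\le\Big(\frac q{2\pi}\Big)^2,\qquad\int\kappa(v)e^{iuv}\,dv=\psi(u/q)^4.
\]
Put $K(v)=\prod_j\kappa(v_j)e^{-im_j^*v_j}/(im_j^*)$. Comparing coefficients, and then integrating by parts, gives
\[
W(\theta^*)=\int(\partial p)(\theta^*+v)K(v)\,dv=(-1)^d\int p(\theta^*+v)\,\partial K(v)\,dv .
\]
On the support of $K$, we have $\|\theta^*+v\|_\infty\le5\pi/q\le1/S$. Also $\|K\|_1\le1$ and $\|\partial K\|_\infty\le q^{2d}$, and the cube $I_S^d$ has volume at most $2^d$. Therefore
\[
|W(\theta^*)|\le\max_{I_S^d}|\partial p|\qquad\text{and}\qquad|W(\theta^*)|\le2^dq^{2d}\,\E_{I_S^d}|p|.
\]
By~\eqref{eq:W}, both quantities in the lemma are at least $2^{-d}q^{-4d}e^{-80dq^d}\ge e^{-85dq^d}$. Finally, $85dq^d\le(85\cdot17S)^d\le(C_0S)^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:BE}]
If $P$ is constant, then $|P|=1$. Otherwise, apply Lemma~\ref{lem:main} to every restriction in Lemma~\ref{lem:restrict}, and average over the variables outside $J$.

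For the converse, let $r=\lfloor S/32\rfloor$ and use Lemma~\ref{lem:pigeon} with $d=k$, $D=r^k$, $q=4r$ and $X=[N]^k$. Here $|X|=4^kD^{k+1}$. The hypothesis $k\log(8r^{k+1})\le r^k/2$ holds for all $k\ge1$ once $r$ exceeds a constant, and $D/2\ge(S/128)^k$.
\end{proof}

\paragraph{The Recovery Step.}
For distinct instances $\B,\B'$, call $P_{\B/\epsilon,\B'/\epsilon}$ their \emph{difference polynomial}. It satisfies the hypotheses of Theorem~\ref{thm:BE}, and it is non-constant because it vanishes at $0$.

\begin{lem}\label{lem:learn}
Fix a query distribution. Suppose there are $\tau>0$ and $\gamma\in(0,1]$ such that every difference polynomial $P$ satisfies
\[
e^{-\rho^2\tau^2/2}\,\E_x|P(\tau x)|\ge\gamma.
\]
Then $O(kL^3\gamma^{-2}\log(3n/\epsilon))$ queries suffice for Algorithm~\ref{alg:main} to succeed with probability at least $1-1/(3n)$.
\end{lem}

\begin{proof}
Given $x$, the expectations of $e^{i\tau y/\epsilon}$ under $\B$ and $\B'$ differ by $L^{-1}e^{-\rho^2\tau^2/2}P(\tau x)$. The total variation distance between the responses is at least half the modulus of this number. Averaging over $x$ shows that the two joint laws of $(x,y)$ are at distance at least $\delta=\gamma/(2L)$. The corresponding set in Step~2 attains this distance.

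There are at most $H=(3n/\epsilon)^{kL}$ instances. By Hoeffding's inequality, all observed frequencies are within $\delta/3$ of their true probabilities, except with probability at most $2H^2e^{-2Q\delta^2/9}$. This is at most $1/(3n)$ for the stated number of queries. When all frequencies are this accurate, the true instance has score at most $\delta/3$ and every other instance has score at least $2\delta/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $T=\rho^{2k/(k+2)}$ and $S=\rho^{2/(k+2)}/C_0$, so that $(C_0S)^k=T$ and $\rho^2/S^2=C_0^2T$. If $S\ge1$, take $\tau=1/S$. By Theorem~\ref{thm:BE}, Lemma~\ref{lem:learn} applies with $\gamma=\exp(-(1+C_0^2/2)T)$.

If $S<1$, take $\tau=\pi$. Then $\tau x$ is uniform over a full period, so $\E|P(\tau x)|\ge\max_m|a_m|=1$. Since now $\rho^2\le C_0^2T$, Lemma~\ref{lem:learn} applies with $\gamma=\exp(-5C_0^2T)$.
\end{proof}

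\section{Larger Noise and Gaussian Queries}\label{sec:other}

Theorem~\ref{thm:lower} takes the grid to be fine enough for the hard instances to fit in the unit ball. For fixed $k$, we can cover the whole range $\epsilon\le\sigma\le1$. Say that a quantity $\Phi$ is an \emph{achievable noise factor} if $O(kL^3\log(3n/\epsilon))\cdot\Phi$ queries suffice for all $n$ and $L$.

\begin{thm}\label{thm:large}
Fix $k$, let $\epsilon\le\sigma\le1$, and put $T=\min\{\rho^{2k/(k+2)},\epsilon^{-k/(k+1)}\}$. If $T$ is large enough in terms of $k$, then $\exp(\Omega_k(T))$ bounded queries are necessary for some $L\le T^{k+1}$. Queries uniform in $[-1,1]^n$ achieve the noise factor
\[
\exp\Big(O_k\big(\min\{\rho^{2k/(k+2)},\ \epsilon^{-k/(k+1)}\log(2/\epsilon)\}\big)\Big).
\]
\end{thm}

The two terms of $T$ meet at $\sigma=\epsilon^{k/(2k+2)}$. From there up to $\sigma=1$, more noise changes the logarithm of the noise factor by at most a factor $O_k(\log(2/\epsilon))$.

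Gaussian queries do better than bounded ones, because their rare large entries amplify the signal.

\begin{thm}\label{thm:gauss}
Fix $k$ and let $\epsilon\le\sigma\le1$. If $\rho$ is large enough in terms of $k$, then $\exp(\Omega_k(\rho^{k/(k+1)}))$ sub-Gaussian queries are necessary for some $L\le\rho^k$. Independent standard Gaussian queries achieve the noise factor $\exp(O_k(\rho^{k/(k+1)}))$.
\end{thm}

Both lower bounds allow adaptive queries. The proofs are in Appendices~\ref{app:large} and~\ref{app:gauss}.

\begin{rmk}[Second moments alone]\label{rmk:power}
Let $\rho\ge1$ and let $u$ be uniform in $[-1,1]^n$. Query $\rho u$ with probability $\rho^{-2}$, and query $0$ otherwise. These queries have the same second moments as $u$, and hence the same SNR in the sense of~\cite{KMMP}. Each non-zero query simulates a bounded query at noise level $\epsilon$. By Theorem~\ref{thm:upper}, $O(\rho^2kL^3\log(3n/\epsilon))$ such queries suffice. So if only the average power is limited, rare large queries remove the exponential factor for every $L$.
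\end{rmk}

\begin{rmk}[Norms exactly equal to one]
For ease of presentation, \cite{KMMP} takes all the norms to be exactly $1$. The exponent $2/3$ fails under this normalization too. Fix $d=k\ge3$, let $D$ be large, and take $q=\lceil(k4^kD^3)^{1/(k-2)}\rceil$ and $N=qD$. The squared norm takes at most $kN^2$ values on $[N]^k$, so some sphere about the origin contains at least $N^{k-2}/k\ge4^kD^{k+1}$ of these points. Let $X$ be that set of points, $1/\epsilon$ the radius of the sphere, and $\rho=16q\sqrt D$. Lemmas~\ref{lem:pigeon} and~\ref{lem:tv}, with the coupling in Lemma~\ref{lem:hard}, show that distinguishing $\epsilon A$ from $\epsilon A'$ takes
\[
e^{D/5}=\exp\big(\Omega_k(\rho^{2(k-2)/(k+4)})\big)
\]
bounded queries. This exponent exceeds $2/3$ for $k\ge6$ and tends to $2$. We do not claim that it is tight for a given $k$.
\end{rmk}

\begin{thebibliography}{99}
\small
\bibitem{BE} P.~Borwein and T.~Erd\'elyi. Littlewood-type problems on subarcs of the unit circle. \emph{Indiana University Mathematics Journal}, 46, 1997.
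\bibitem{BEK} P.~Borwein, T.~Erd\'elyi and G.~K\'os. Littlewood-type problems on $[0,1]$. \emph{Proceedings of the London Mathematical Society}, 79, 1999.
\bibitem{CLS} S.~Chen, J.~Li and Z.~Song. Learning mixtures of linear regressions in subexponential time via Fourier moments. \emph{STOC}, 2020.
\bibitem{DV} R.~D.~De Veaux. Mixtures of linear regressions. \emph{Computational Statistics \& Data Analysis}, 8, 1989.
\bibitem{DL} L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem{DK} I.~Diakonikolas and D.~M.~Kane. Small covers for near-zero sets of polynomials and learning latent variable models. \emph{FOCS}, 2020. arXiv:2012.07774.
\bibitem{GMP} V.~Gandikota, A.~Mazumdar and S.~Pal. Support recovery of sparse signals from a mixture of linear measurements. \emph{NeurIPS}, 2021.
\bibitem{KMMP} A.~Krishnamurthy, A.~Mazumdar, A.~McGregor and S.~Pal. Sample complexity of learning mixtures of sparse linear regressions. \emph{NeurIPS}, 2019. arXiv:1910.14106.
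\bibitem{KMMPtrace} A.~Krishnamurthy, A.~Mazumdar, A.~McGregor and S.~Pal. Trace reconstruction: Generalized and parameterized. arXiv:1904.09618.
\bibitem{KMMPalt} A.~Krishnamurthy, A.~Mazumdar, A.~McGregor and S.~Pal. Algebraic and analytic approaches for parameter learning in mixture models. \emph{ALT}, 2020.
\bibitem{MP} A.~Mazumdar and S.~Pal. Recovery of sparse signals from a mixture of linear samples. \emph{ICML}, 2020.
\bibitem{MV} A.~Moitra and G.~Valiant. Settling the polynomial learnability of mixtures of Gaussians. \emph{FOCS}, 2010.
\bibitem{RV} O.~Regev and A.~Vijayaraghavan. On learning mixtures of well-separated Gaussians. \emph{FOCS}, 2017.
\bibitem{Yin} D.~Yin, R.~Pedarsani, Y.~Chen and K.~Ramchandran. Learning mixtures of sparse linear regressions using sparse graph codes. \emph{IEEE Transactions on Information Theory}, 65, 2019.
\bibitem{ZZ} W.~Zhong and X.~Zhang. Trace reconstruction of matrices and hypermatrices. arXiv:2407.11795.
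\bibitem{Poly} \emph{Learning mixtures of linear regressions in polynomial time}. arXiv:2612.50967.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:arc}}\label{app:arc}

Let $\xi=\max_{|t|\le\alpha}|F(e^{it})|$, so $0<\xi\le B$. Since $M\ge1$, we may assume that $\xi B<1$.

At a point $z$ of the open unit disc, the arc $\{e^{it}:|t|\le\alpha\}$ has harmonic measure $(\vartheta-\alpha)/\pi$, where $\vartheta$ is the angle that the arc subtends at $z$. If $\operatorname{Re}z\ge\cos\alpha$, then $\vartheta\ge\pi$, and this measure is at least $1/2$. Because $\log|F|$ is subharmonic and $|F|\le B$ on the unit circle, such points satisfy
\begin{equation}\label{eq:near}
\log|F(z)|\le\tfrac12\log(\xi B)<0.
\end{equation}

Now consider the circle $z(t)=\frac13+\frac23e^{it}$. For $0<|t|\le\alpha$, we have $\operatorname{Re}z(t)\ge\cos\alpha$, so \eqref{eq:near} applies. For all $0<|t|\le\pi$, we have $1-|z(t)|^2=\frac29|1-e^{it}|^2$, and therefore
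\begin{equation}\label{eq:far}
|F(z(t))|\le\frac M{(1-|z(t)|)^2}\le\frac{4M}{(1-|z(t)|^2)^2}=\frac{81M}{|1-e^{it}|^4}.
\end{equation}
The logarithm of the last expression is positive, and its mean over $[-\pi,\pi]$ is $\log(81M)$.

The origin lies halfway from the centre of this circle to its boundary, so its Poisson kernel takes values in $[1/3,3]$. Apply the Poisson inequality for $\log|F|$, using \eqref{eq:near} for $|t|\le\alpha$ and \eqref{eq:far} elsewhere:
\[
0=\log|F(0)|\le\frac13\cdot\frac\alpha\pi\cdot\frac12\log(\xi B)+3\log(81M).
\]
Rearranging gives $\xi B\ge(81M)^{-18\pi/\alpha}$. \qed

\section{Proof of Theorem~\ref{thm:large}}\label{app:large}

We need a version of Lemma~\ref{lem:main} that takes advantage of a bound on the degree.

\begin{lem}\label{lem:degree}
Let $p$ be admissible in $d\le k$ variables, with all frequencies in $[-N,N]^d$, where $N\ge1$. For every $S\ge1$,
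\[
\E_{I_S^d}|p|\ge\exp\big(-O_k\big(N^{k/(k+1)}\log(2NS)\big)\big).
\]
\end{lem}

\begin{proof}
Let $R=N^{k/(k+1)}$ and $g=\partial p$. Only full frequencies occur in $g$, so the moduli of its coefficients sum to at most $B=(2N^2)^k$. Lemma~\ref{lem:main} provides a point $\theta^*$ with $\|\theta^*\|_\infty\le N^{-1/(k+1)}$ and $|g(\theta^*)|\ge\exp(-C_0^kR)$.

We first move this point towards the origin. The function $f(\lambda)=g(\lambda\theta^*)$ has frequencies of modulus at most $kR$, so $|f^{(r)}|\le B(kR)^r$ on $\R$. Since $\log B=O_k(R)$, there is a positive integer $r=O_k(R)$ with
\[
B(kR)^r/r!\le B(ekR/r)^r\le\tfrac12\exp(-C_0^kR).
\]
Interpolate $f$ at the nodes $\lambda_j=j/(2rS)$, $j\in[r]$. By the Hermite--Genocchi formula for the remainder, the error at $\lambda=1$ is at most $B(kR)^r/r!$. Each Lagrange basis polynomial has modulus at most $(2rS)^{r-1}$ there. Hence some point $\theta'=\lambda_j\theta^*\in I_{2S}^d$ satisfies
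\[
|g(\theta')|\ge\xi:=\exp(-C_0^kR)(2rS)^{-r}.
\]

Next we pass from $g$ to $p$. The function $g$ is $kNB$-Lipschitz for the sup norm. Let $h=\xi/(2kNBS)$, and let $\chi(v)=\prod_jh^{-1}\max\{0,1-|v_j|/h\}$, a probability density. On its support, $\theta'+v\in I_S^d$ and $|g(\theta'+v)-g(\theta')|\le\xi/2$. Integration by parts gives
\[
\frac\xi2\le\Big|\int g(\theta'+v)\chi(v)\,dv\Big|=\Big|\int p(\theta'+v)\,\partial\chi(v)\,dv\Big|\le2^dh^{-2d}\,\E_{I_S^d}|p|.
\]
Both $\log(1/\xi)$ and $\log(1/h)$ are $O_k(R\log(2NS))$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
For the lower bound, take $d=k$ and $D=\lfloor c_kT\rfloor$ in Lemma~\ref{lem:hard}(a). We have $T^{1+1/k}\le1/\epsilon$ and $T^{1/2+1/k}\le\rho$. So, for small enough $c_k>0$ and large $T$, the hypotheses hold and $L\le T^{k+1}$.

The first term of the upper bound is Theorem~\ref{thm:upper}. For the second, note that all frequencies of a difference polynomial lie in $[-1/\epsilon,1/\epsilon]^n$. Apply Lemma~\ref{lem:degree}, with $N=1/\epsilon$ and $S=\rho\in[1,1/\epsilon]$, to each restriction in Lemma~\ref{lem:restrict}, and average. Lemma~\ref{lem:learn} then applies with $\tau=1/\rho$ and $\gamma=\exp(-O_k(\epsilon^{-k/(k+1)}\log(2/\epsilon)))$.
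\end{proof}

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

For the lower bound, take $d=k$ and $D=\lfloor c_k\rho^{k/(k+1)}\rfloor$ in Lemma~\ref{lem:hard}(b). Since $\rho\le1/\epsilon$, for small enough $c_k>0$ and large $\rho$ the hypotheses hold and $L\le\rho^k$.

For the upper bound, let $S=\rho^{1/(k+1)}\ge1$, $h=S^{k/2}$ and $\tau=1/(hS)$. Then $\rho^2\tau^2=h^2=S^k$. Let $P$ be a difference polynomial, and take $J$ and $d$ from Lemma~\ref{lem:restrict}. On $[-h,h]^d$, the ratio of the standard Gaussian density to the uniform density is at least
\[
\big(2h/\sqrt{2\pi}\big)^de^{-dh^2/2}\ge e^{-kh^2}.
\]
Multiplication by $\tau$ maps this cube onto $I_S^d$. Conditioning on the coordinates of $x$ outside $J$ and applying Lemma~\ref{lem:main}, we obtain
\[
e^{-\rho^2\tau^2/2}\,\E_x|P(\tau x)|\ge\exp\big(-(\tfrac12+k+C_0^k)S^k\big).
\]
Since $S^k=\rho^{k/(k+1)}$, Lemma~\ref{lem:learn} completes the proof. \qed

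\end{document}
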